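# The limiting spectrum of the block correlation matrix with more than two blocks: a sharp lower bound on the number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two groups of variables, the limiting spectral distribution (LSD) of the sample block correlation matrix depends on the population only through its canonical correlations. We show that this reduction fails for three or more groups. Consider $k$ groups with cross-covariances $R_{ab}\otimes I_m$, where the $R_{ab}$ are $d\times d$ and $k,d$ are fixed. The multiplicity $m$ and the group sizes are proportional to the sample size, the total dimension ratio is below one, and the data are linear in i.i.d. variables with a finite fourth moment. We prove that the LSD exists and is universal, and that every continuous summary of $R=(R_{ab})$ determining it has at least $kd\{(k-2)d+1\}/2$ real coordinates. The bound is attained near almost every $R$. Moreover, for almost every $R$ the LSD determines $R$ up to orthogonal transformations within the groups and finitely many choices. In particular, for $k\ge3$ no fixed finite list of population spectra determines the LSD for all $d$.

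**MSC.** Primary 60B20; secondary 62H20.

**Keywords.** Block correlation matrix, canonical correlation analysis, limiting spectral distribution, identifiability.

## 1. Model and Background

Canonical correlation analysis summarizes the association between two groups of variables by one list of numbers. When there are $k$ groups, a standard replacement for this list is the spectrum of the block correlation matrix [10]. Let $X_a$ be the $p_a\times n$ data matrix of group $a$, and stack these into a matrix $X$ with $p=p_1+\dots+p_k$ rows. The sample block correlation matrix
$$
B=D^{-1/2}XX'D^{-1/2},\qquad D=\operatorname{diag}(X_1X_1',\dots,X_kX_k'),
$$
has the same nonzero eigenvalues as the sum of projections
$$
H=\sum_{a=1}^kX_a'(X_aX_a')^{-1}X_a .
$$
For $k=2$, the eigenvalues of $B$ other than one are $1\pm l_i$, where the $l_i$ are the sample canonical correlations [16].

We first recall what is known in proportional dimensions. For independent groups, the LSD was found by Wachter [14] and Yang and Pan [15] when $k=2$. Bao, Hu, Xu and Zhang [3] showed that for general $k$ it is a free convolution of Bernoulli laws. For dependent groups, the two extreme partitions are understood. When $k=2$, Bai et al. [1] treated Gaussian alternatives of arbitrary rank, and Zhang [16] used $H$ to extend their result to entries with four moments. The resulting equation involves only the distribution of the population canonical correlations. When every group is a single variable, El Karoui [6] obtained, under moment and norm conditions, the Marchenko–Pastur equation driven by the population correlation spectrum.

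At both extremes, then, one population spectrum suffices. The same is true of the compound Wishart model, and of the signal-plus-noise model once the noise level is included; Hayase [9] proved that the limiting laws of these models identify exactly those data. One might expect the theorem of [16] to extend to $k$ groups after adding a few more spectra, such as those of the pairwise or partial canonical correlations. We show that its universality extends, in the model below, but its description of the limit by population spectra does not. We know of no earlier determination of the number of population parameters that enter the LSD for a fixed $k\ge3$.

Fix $k\ge2$ and $d\ge1$. Let $\mathcal R$ be the set of real positive definite $kd\times kd$ matrices $R=(R_{ab})$ whose diagonal blocks are $I_d$. It is an open subset of an affine space of dimension $\binom k2d^2$. To $R$ we attach the population covariance $\Sigma$ with blocks
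$$
\Sigma_{aa}=I_{p_a},\qquad 
\Sigma_{ab}=\begin{pmatrix}R_{ab}\otimes I_m&0\\0&0\end{pmatrix}\quad(a\ne b).
\tag{1}
$$
For $k=2$ these are arbitrary-rank alternatives of the kind studied in [16], with at most $d$ distinct nonzero canonical correlations.

Call $R$ and $\tilde R$ *equivalent* if $\tilde R_{ab}=O_aR_{ab}O_b'$ for some orthogonal $O_1,\dots,O_k$. Equivalent populations differ only by a choice of coordinates within each group. Up to equivalence, $R$ has
$$
N=\binom k2d^2-k\binom d2=\frac{kd\{(k-2)d+1\}}2
\tag{2}
$$
parameters. This is $d$ for $k=2$ and is quadratic in $d$ for $k\ge3$. We prove that the LSD depends on all of them.

Our derivation of the limiting equation follows Silverstein and Bai [13], and matrix equations of this type are familiar from operator-valued free probability [12]. The new part is the lower bound. We express the LSD through one critical point of an explicit function, and then continue analytically to other critical points. Using critical values as coordinates is an old idea in singularity theory [11]. Our last lemma is an infinitesimal relative of Dixon's theorem on symmetric determinantal representations [5].

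Section 2 states the results. Section 3 derives the limit, Section 4 carries out the continuation, and Section 5 counts the parameters. Four lemmas used on the way are proved in Section 6.

## 2. Main Result

**Assumption 1 (Dimensions).** As $n\to\infty$, we have $m/n\to\gamma>0$ and $p_a/n\to c_a$, with $p_a\ge dm$ and $c=c_1+\dots+c_k<1$.

**Assumption 2 (Entries).** We have $X=\Gamma Z$, where $\Gamma$ is a nonrandom $p\times p$ matrix with $\Gamma\Gamma'=\Sigma$. The entries of $Z$ are i.i.d. from a fixed real law with mean zero, variance one and finite fourth moment.

**Assumption 3 (Alternative).** The matrix $\Sigma$ is given by (1) for a fixed $R\in\mathcal R$.

For a $k\times k$ matrix $\theta$ and a matrix $A$ with $k\times k$ blocks, write $\theta\circ A=(\theta_{ab}A_{ab})$. For symmetric $\theta$ with unit diagonal and $s=(s_1,\dots,s_k)'$, put $P_R(\theta)=\det(\theta\circ R)$ and
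$$
\Psi(\theta,s)=\gamma\log P_R(\theta)-\log\det\theta+\sum_{a}\{s_a^2-2(1-c_a)\log s_a\}-t\,s'\theta s .
\tag{3}
$$
Let $s_a^0=\sqrt{1-c_a}$ and $\kappa_{ab}=\gamma\operatorname{Tr}R_{ab}R_{ba}$. At $t=0$ the point $(I,s^0)$ is critical. The Hessian there is diagonal, with entries $2(1-\kappa_{ab})$ for $\theta_{ab}$ and $4$ for $s_a$. Since $\kappa_{ab}<\gamma d<1$ on $\mathcal R$, this point extends to a unique analytic branch of critical points $(\theta(t),s(t))$ for small $t$. We call it the *principal branch*.

**Theorem 1.** *Under Assumptions 1–3, the empirical spectral distribution of $H$ converges weakly in probability to a law $\mu_R$ on $[0,k]$. This law depends neither on the law of the entries nor on the choice of $\Gamma$. It is characterized by*
$$
\int\frac{k-\lambda}{1-t(k-\lambda)}\,d\mu_R(\lambda)=s(t)'\theta(t)s(t)\qquad\text{for small }t.
\tag{4}
$$
*The LSD of $B$ is $c^{-1}\{\mu_R-(1-c)\delta_0\}$.*

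**Remark 1.** Write $M_j(R)=\int(k-\lambda)^j\,d\mu_R$. Differentiating (4) at zero gives
$$
M_2=k-c+2\sum_{a<b}\frac{(1-c_a)(1-c_b)}{1-\kappa_{ab}} .
$$
Take $k=3$, $d=1$ and $c_a=\gamma=1/4$. The choices $(R_{12}^2,R_{13}^2,R_{23}^2)=(\frac12,0,0)$ and $(\frac14,\frac14,0)$ give the same population spectrum. However, $\sum_{a<b}(1-\kappa_{ab})^{-1}$ equals $22/7$ for the first and $47/15$ for the second. So one spectrum is already insufficient. The next theorem says exactly how much is needed.

**Theorem 2.** *Fix any $k\ge2$, $d\ge1$ and $\gamma,c_1,\dots,c_k$ allowed by Assumption 1, and let $N$ be given by (2).*

*(i) Let $\mathcal U\subset\mathcal R$ be nonempty and open, and let $\Phi:\mathcal U\to\mathbb R^l$ be continuous with $l<N$. Then there are $R,\tilde R\in\mathcal U$ such that $\Phi(R)=\Phi(\tilde R)$ and $\mu_R\ne\mu_{\tilde R}$.*

*(ii) There are $N$ moments $M_{j_1},\dots,M_{j_N}$ such that almost every point of $\mathcal R$ has a neighbourhood on which their values determine $\mu_R$. Thus the bound in (i) is sharp.*

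*(iii) For almost every $R\in\mathcal R$, the set $\{\tilde R\in\mathcal R:\mu_{\tilde R}=\mu_R\}$ is a finite union of equivalence classes.*

**Corollary.** *Let $A_1(R),\dots,A_r(R)$ be real square matrices of order at most $kd$ that depend continuously on $R$. If $2r<(k-2)d+1$, then there are $R,\tilde R\in\mathcal R$ with $\mu_R\ne\mu_{\tilde R}$ such that $A_i(R)$ and $A_i(\tilde R)$ have the same eigenvalues for every $i$.*

*Proof.* Apply Theorem 2(i) to the coefficients of the characteristic polynomials. There are at most $rkd<N$ of them. ∎

**Remark 2.** Any noncommutative polynomial in $\Sigma^{\pm1/2}$ and the coordinate projections onto the groups is the direct sum of a matrix $A(R)\otimes I_m$ and a matrix independent of $R$. Hence, for $k\ge3$, no equation whose population input is a fixed finite list of such spectra can characterize the LSD for all $d$. As a concrete case, for $k=d=3$ the eigenvalues of $R$ and all pairwise canonical correlations supply at most $17$ free numbers, while $N=18$.

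**Remark 3.** Theorem 2 concerns exact limits. We do not prove that the finitely many classes in (iii) reduce to one up to relabelling of the groups, and we give no rate for estimating $R$ from eigenvalues.

The proof of Theorem 2 runs as follows. If a vector field on $\mathcal R$ preserves $\mu_R$, the corresponding derivative of $P_R$ vanishes on the principal branch. By continuation and a sign symmetry, it vanishes to second order at many other critical points. An interpolation lemma then makes it vanish whenever $\theta$ involves only a few groups. This forces the vector field to be tangent to the equivalence classes.

## 3. The equation for the limit

This section proves Theorem 1. Let $J=\mathbf 1\mathbf 1'$ be the $k\times k$ matrix of ones. For $0\le t\le1/(2k)$ put
$$
K=I-tJ,\qquad L=K^{-1}=I+\tilde tJ,\qquad \tilde t=t/(1-kt).
$$
Let $S=XX'/n$, and let $x_j$ be the $j$th column of $X$. Let $U_j$ be the $p\times k$ matrix whose $a$th column is the part of $x_j/\sqrt n$ in group $a$, padded with zeros. Then
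$$
L\circ S=I\circ S+\tilde tS=\sum_{j=1}^nU_jLU_j' .
$$
Denote the inverse of this matrix by $G$, and the inverse with the term $j=1$ omitted by $G_1$.

By the Bai–Yin theorem [2], the extreme eigenvalues of $ZZ'/n$ tend to $(1\pm\sqrt c)^2$. Hence, with probability tending to one, the spectra of $S$ and $S-x_1x_1'/n$ lie in a fixed compact subset of $(0,\infty)$. On this event $G$ and $G_1$ have bounded norms.

For a $p\times p$ matrix $C$, define the $k\times k$ matrix
$$
\mathcal E(C)_{ab}=n^{-1}\operatorname{Tr}C_{ab}\Sigma_{ba}.
$$
If $C$ is bounded and independent of $x_1$, then $U_1'CU_1$ has conditional mean $\mathcal E(C)$, and its entries have conditional variance $O(1/n)$. Put
$$
\hat\Theta=(K+\mathcal E(G))^{-1},\qquad \Theta_j=L-LU_j'GU_jL .
$$
The Woodbury identity gives $\Theta_1=(K+U_1'G_1U_1)^{-1}$ and $GU_1L=G_1U_1\Theta_1$. Since $G-G_1$ has rank at most $k$, it follows that, for nonrandom bounded $C$,
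$$
\Theta_1=\hat\Theta+o_P(1),\qquad 
\operatorname{Tr}U_1'CGU_1L=n^{-1}\operatorname{Tr}CG(\hat\Theta\circ\Sigma)+o_P(1).
\tag{5}
$$
These quantities are bounded when the spectrum of $S$ lies in the compact set above. By exchangeability, (5) therefore also holds for their averages over $j$. As $\sum_j\operatorname{Tr}U_j'CGU_jL=\operatorname{Tr}C$, we obtain
$$
n^{-1}\operatorname{Tr}C=n^{-1}\operatorname{Tr}CG(\hat\Theta\circ\Sigma)+o_P(1).
\tag{6}
$$

Consider the matrices that equal $C_0\otimes I_m$ on the $kdm$ correlated coordinates and are scalar on the remaining coordinates of each group. They form an algebra of bounded dimension. Expanding in matrix units shows that (6) holds for random bounded $C$ in this algebra as well. The spectrum of $\hat\Theta$ stays in a compact subset of $(0,\infty)$, so $(\hat\Theta\circ\Sigma)^{-1}$ is a bounded element of the algebra. Take $C=(\hat\Theta\circ\Sigma)^{-1}C'$, where $C'$ retains a single block of $\Sigma$. This gives
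$$
\hat\Theta^{-1}=K+\mathcal E\big((\hat\Theta\circ\Sigma)^{-1}\big)+o_P(1).
$$
In other words, $\hat\Theta$ is asymptotically critical for
$$
\Theta\mapsto n^{-1}\log\det(\Theta\circ\Sigma)-\log\det\Theta+\operatorname{Tr}K\Theta .
$$
In the coordinates $\Theta_{ab}=s_a\theta_{ab}s_b$, this function is $\Psi$ with $m/n$ and $p_a/n$ in place of $\gamma$ and $c_a$.

At $t=0$ the matrix $\hat\Theta$ is diagonal, so the equation gives $\hat\Theta_{aa}\to1-c_a$ in probability. On the event above, $\hat\Theta$ is Lipschitz in $t$ with a nonrandom constant. Local uniqueness of the principal branch now shows that, for each small $t>0$, $\hat\Theta_{ab}\to s_a(t)\theta_{ab}(t)s_b(t)$ in probability.

Finally, $L\mathbf 1=\mathbf 1/(1-kt)$, $U_j\mathbf 1=x_j/\sqrt n$ and $\operatorname{Tr}GS=\operatorname{Tr}H(I+\tilde tH)^{-1}$. Writing $F^H$ for the empirical spectral distribution of $H$, we get
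$$
\frac1n\sum_j\mathbf 1'\Theta_j\mathbf 1
=\frac k{1-kt}-\frac{\operatorname{Tr}GS}{n(1-kt)^2}
=\int\frac{k-\lambda}{1-t(k-\lambda)}\,dF^H(\lambda).
$$
The left side tends to $s(t)'\theta(t)s(t)$. A law on $[0,k]$ is determined by this transform on an interval, and Theorem 1 follows. ∎

## 4. Continuation to other critical points

Each Taylor coefficient of the principal branch is obtained from the earlier ones by inverting the diagonal Hessian described in Section 2. Hence every $M_j$ is a rational function of $R$ without poles in $\mathcal R$. It is constant on equivalence classes, because $P_R$ is.

Throughout this section, $\xi$ is a polynomial vector field on $\mathcal R$ such that $\xi M_j=0$ for all $j$. Put $Q_R(\theta)=\xi P_R(\theta)$, a polynomial in $(R,\theta)$. Set
$$
\nu=3\ \text{ if } k\ge3\text{ and }d\ge2,\qquad \nu=2\ \text{ otherwise}.
$$

**Proposition.** *We have $Q_R(\theta)=0$ whenever the nonzero off-diagonal entries of $\theta$ lie in one $\nu\times\nu$ principal submatrix.*

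*Proof.* From now on $R$, $t$, $\theta$ and $s$ may be complex. The matrix $R$ remains symmetric with identity diagonal blocks, but need not be positive. By a critical point we always mean one at which the arguments of the logarithms are nonzero.

*Step 1: the principal component.* Let $\mathcal X$ be the set of $(R,t,\theta,s)$ such that $(\theta,s)$ is a nondegenerate critical point of $\Psi$. It is a complex manifold with local coordinates $(R,t)$. The points $(R,0,I,s^0)$ with all $\kappa_{ab}\ne1$ form a connected subset. Let $\mathcal X_0$ be the connected component containing them.

Let $F(R,t)$ be the value of $\Psi$ on the principal branch. Then $F(R,0)$ is independent of $R$, and by (4)
$$
\partial_tF=-s'\theta s=-\sum_{j\ge0}M_{j+1}t^j .
$$
Thus $\xi F=0$. Since the branch is critical, we also have $\xi F=\gamma Q_R(\theta(t))/P_R(\theta(t))$. The identity theorem gives
$$
Q_R(\theta)=0\quad\text{on }\mathcal X_0 .
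\tag{7}
$$

*Step 2: points supported on $\nu$ groups.* After relabelling, it suffices to treat the first $\nu$ groups. Write $\omega=(\omega_e)$ for the entries $\theta_{ab}$ with $a<b\le\nu$. Let $\theta_\omega$ be the matrix with these entries and with all other off-diagonal entries zero. Put
$$
\Delta(\omega)=\det\theta_\omega,\qquad 
\psi_R(\omega)=\gamma\log P_R(\theta_\omega)-\log\Delta(\omega),\qquad 
v=(s^0_as^0_b)_{a<b\le\nu}.
$$

The functions $P_R$, $Q_R$ and $\det\theta$ are invariant under the *sign changes* $\theta_{ab}\mapsto\sigma_a\sigma_b\theta_{ab}$, where $\sigma_a=\pm1$. Changing one sign $\sigma_b$ with $b>\nu$ fixes $\theta_\omega$. So at $\theta_\omega$ the derivatives of these functions in the entries outside $\omega$ vanish, for every $\omega$. Consequently, if $\omega$ is critical for $\psi_R$, then $(\theta_\omega,s^0)$ is critical for $\Psi$ at $t=0$. Moreover, the Hessian of $\Psi$ there has no terms coupling $\omega$ to the other variables.

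Call a nondegenerate critical point $\omega$ of $\psi_R$ *accessible* if $(R,0,\theta_\omega,s^0)\in\mathcal X_0$. Accessibility persists under small changes of $R$. Differentiating the critical equations in $t$ shows that the branch through such a point has
$$
\dot\omega(0)=2(\nabla^2\psi_R)^{-1}v .
\tag{8}
$$

*Step 3: double zeros.* Let $Q(\omega)=Q_R(\theta_\omega)$. Suppose that $\omega$ and all its images under sign changes are accessible. By (7) and (8), $Q(\omega)=0$ and $\nabla Q(\omega)'(\nabla^2\psi_R)^{-1}v=0$. A sign change acts on $\omega$ as a diagonal matrix $\sigma$. Applying the same identity at $\sigma\omega$ and using invariance gives
$$
\nabla Q(\omega)'\{\nabla^2\psi_R(\omega)\}^{-1}\sigma v=0 .
$$
The vectors $\sigma v$ span the whole space. Indeed, $v$ has no zero entry, and for $\nu=3$ the diagonals of the matrices $\sigma$ are $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$. Hence
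$$
Q(\omega)=0,\qquad\nabla Q(\omega)=0 .
\tag{9}
$$

*Step 4: interpolation.* For $\nu=2$, let $\mathcal V$ be the space of polynomials of degree at most $2d$. For $\nu=3$, write $\omega=(x,y,w)$ and let
$$
\mathcal V=\operatorname{span}\{x^iy^jw^l:\ i\equiv j\equiv l\ (\mathrm{mod}\ 2),\ \ i+j,\ i+l,\ j+l\le2d\}.
$$
Then $P_R(\theta_\omega)\in\mathcal V$. The parity condition is sign invariance. The degree condition holds because a term of the determinant uses at most $2d$ entries from the rows and columns of one group. Therefore $Q\in\mathcal V$.

Lemma 3 provides a matrix $R_*$ and a finite sign-invariant set of accessible critical points at which (9) has no nonzero solution in $\mathcal V$. This is injectivity of a linear map, so it persists for the perturbed critical points when $R$ is near $R_*$. Thus $Q=0$ for all such $R$. Since $Q$ is polynomial in $R$, it vanishes for every $R$. ∎

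## 5. The number of parameters

We now prove Theorem 2. Let $r$ be the rank of $\{dM_j:j\ge1\}$ over the field of rational functions of $R$. After clearing denominators, there are $\dim\mathcal R-r$ polynomial vector fields that annihilate every $M_j$ and are linearly independent at generic points.

By the Proposition and Lemma 4, at generic points these fields are tangent to the equivalence classes, which have dimension $k\binom d2$. Hence $r\ge N$. Since the moments are constant on classes, also $r\le N$. We can therefore choose
$$
f=(M_{j_1},\dots,M_{j_N})
$$
that is a submersion outside a proper algebraic subset of $\mathcal R$.

For (i), choose an $N$-dimensional disc in $\mathcal U$ on which $f$ is injective. Distinct points of the disc have distinct limits. By invariance of domain, a continuous map from the disc to $\mathbb R^l$ with $l<N$ is not injective. This proves (i).

For (ii), work in a coordinate cube whose first $N$ coordinates are the components of $f$. Every $dM_j$ lies in the span of their differentials, so every $M_j$ is a function of $f$ on the cube. The moments determine $\mu_R$, which proves (ii).

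For (iii), we use the classical fact that finitely many invariant polynomials separate the orbits of a compact linear group. Let $\pi$ be such a list for $O(d)^k$. Its differential has rank at most $N$, so $\pi(\mathcal R)$ is a semialgebraic set of dimension at most $N$. We have $f=\bar f\circ\pi$ for a semialgebraic map $\bar f$. By the fibre dimension theorem [4, Chapter 9], the values with an infinite $\bar f$-fibre form a set of dimension less than $N$. Its preimage under $f$ is null, because $f$ is a submersion almost everywhere. Outside this preimage, only finitely many classes share the value $f(R)$. This proves (iii). ∎

## 6. Some Lemmas

We keep the notation of Section 4. Direct sums of matrices $R$ are taken group by group, so that $P_{R\oplus\tilde R}=P_RP_{\tilde R}$.

Given numbers $\rho_e$ indexed by the pairs $e=ab$ with $a<b\le\nu$, let $R^\rho$ be the following matrix of block size $\nu-1$. For each such pair it links one coordinate of group $a$ to one coordinate of group $b$, with entry $\rho_e$, and no coordinate is used twice. All other off-diagonal entries are zero. Thus $P_{R^\rho}=\prod_e(1-\rho_e^2\omega_e^2)$.

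Call $R$ *split* if $R=R^\flat\oplus R^\rho$, all $\rho_e$ are nonzero, and $R^\flat$ has no off-diagonal blocks outside the first $\nu$ groups. The summand $R^\flat$ may be empty.

**Lemma 1.** *Let $R$ be split, and let $\omega$ be a nondegenerate critical point of $\psi_R$. Suppose that for each $e$, either $\omega_e\ne0$ or $\{(\nabla^2\psi_R)^{-1}v\}_e\ne0$. Then $\omega$ is accessible.*

*Proof.* Let $\eta$ collect $s$ and the entries of $\theta$ outside $\omega$. For split $R$,
$$
\Psi=\gamma\log P_{R^\flat}(\theta_\omega)+\gamma\sum_e\log(1-r_e\omega_e^2)+\phi(\omega,\eta,t),\qquad r_e=\rho_e^2,
$$
where $\phi$ does not depend on $R$.

If $t=0$ and $\Delta(\omega)\ne0$, then $\eta^0=(s^0,0)$ is a nondegenerate critical point of $\phi$ in $\eta$. Indeed, the Hessian in $s$ is $4I$. The second derivative of $-\log\det\theta$ in the direction $\left(\begin{smallmatrix}0&V\\V'&W\end{smallmatrix}\right)$ is $2\operatorname{Tr}V'\theta_{[\nu]}^{-1}V+\operatorname{Tr}W^2$, where $\theta_{[\nu]}$ is the leading $\nu\times\nu$ submatrix. This form is nondegenerate. In particular, $(R,0,\theta_\omega,s^0)\in\mathcal X$.

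The implicit function theorem gives local solutions of $\partial_\eta\phi=0$ on products of a ball in $\omega$ and a disc in $t$. They agree on overlaps. So they define a holomorphic function $\eta(\omega,t)$ on a connected neighbourhood $\mathcal N$ of $\{\Delta\ne0\}\times\{0\}$, along which $\det\theta\prod_as_a\ne0$.

The remaining critical equations are
$$
\frac{2\gamma r_e\omega_e}{1-r_e\omega_e^2}=h_e,\qquad 
h_e:=\gamma\,\partial_e\log P_{R^\flat}(\theta_\omega)+(\partial_e\phi)(\omega,\eta(\omega,t),t).
$$
Their solutions with all $r_e\omega_e\ne0$ are exactly
$$
r_e=\frac{h_e}{\omega_e(2\gamma+\omega_eh_e)},\qquad \omega_eh_e(2\gamma+\omega_eh_e)\ne0 .
$$
The nondegenerate ones are therefore parametrized by a set $\mathcal Y$ of triples $(\omega,t,R^\flat)$. It is obtained from the connected manifold $\mathcal N\times\{R^\flat\}$ by successively deleting the zero sets of $P_{R^\flat}$, of the products just displayed, and of the Hessian determinant. These functions are holomorphic, so $\mathcal Y$ is connected if it is nonempty.

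By (8) and the hypothesis, the branch through the given point lies in $\mathcal Y$ for small $t\ne0$. So does the principal branch for $R^\flat=I$ and $\rho_e=1/2$, since on it $\dot\omega_e(0)=v_e/(1-\gamma/4)\ne0$. Join the two by a path in $\mathcal Y$, and continue $\rho_e=\sqrt{r_e}$ along it. This gives a path in $\mathcal X$. It ends on a principal branch whichever signs the $\rho_e$ acquire, because $\Psi$ depends only on the $r_e$. ∎

For the next lemma let $\nu=3$, so that
$$
\Delta=1-x^2-y^2-w^2+2xyw,\qquad \beta:=\gamma d\in(0,\tfrac13),\qquad u:=d-1\ge1 .
$$
Fix a monic polynomial $g$ of degree $d$ whose roots are real, simple and symmetric about zero. Put $g_\epsilon(x)=\epsilon^dg(x/\epsilon)$ and
$$
\psi^\epsilon(\omega)=\gamma\sum_e\log g_\epsilon(\omega_e)-\log\Delta(\omega).
$$

**Lemma 2.** *For all small $\epsilon>0$ there is a finite sign-invariant set $\Omega_\epsilon$ of nondegenerate critical points of $\psi^\epsilon$ such that no nonzero $Q\in\mathcal V$ vanishes together with its gradient on $\Omega_\epsilon$. On $\Omega_\epsilon$, both $\omega$ and $1/\Delta$ are bounded uniformly in $\epsilon$.*

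*Proof.* We use three facts about an isolated zero of a polynomial map $E:\mathbb C^3\to\mathbb C^3$ [7, Chapter 5].

- The number of nearby zeros, counted with multiplicity, is constant under small perturbations.
- The sum of the Grothendieck residues at these zeros is continuous under such perturbations.
- A germ $Q$ lies in the local ideal $(E)$ if and only if the residue of $Qh$ vanishes for every polynomial $h$.

The last two facts imply the following closure property. Suppose $E^\epsilon\to E$ and $Q_\epsilon\to Q$, with bounded degrees. If $Q_\epsilon\in(E^\epsilon)$ at every nearby zero of $E^\epsilon$, then $Q\in(E)$ at the given zero.

*Step 1: the limiting equations.* The critical equations are
$$
E_e^\epsilon:=\gamma\Delta g_\epsilon'(\omega_e)-g_\epsilon(\omega_e)\partial_e\Delta=0 .
$$
As $\epsilon\to0$, we have $E_e^\epsilon\to E_e=\omega_e^u\ell_e$, where $\ell_e=\beta\Delta-\omega_e\partial_e\Delta$. For example,
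$$
\ell_x=\beta(1-y^2-w^2)+(2-\beta)x^2-2(1-\beta)xyw .
$$
Let $\Omega_0$ consist of:

- the origin;
- the points with one nonzero coordinate, whose square is $-\beta/(2-\beta)$;
- the points with two nonzero coordinates, both of square $-\beta/(2-2\beta)$;
- the sign images of $(\tau,\tau,\tau)$, where $2(1-\beta)\tau^2+\beta\tau+\beta=0$.

The quadratic has discriminant $\beta(9\beta-8)<0$, so its two roots are distinct and nonreal. At every point of $\Omega_0$ we have $\Delta\ne0$; for the last type, $\Delta=(1-\tau)^2(1+2\tau)$. Also $\ell_e=0$ if $\omega_e\ne0$, while $\ell_e=\beta\Delta\ne0$ if $\omega_e=0$.

At each of these points, the vanishing $\omega_e$ and the vanishing $\ell_e$ together form local coordinates. This is immediate for the first two types. For the third type, with $y=0$, the Jacobian of $(\ell_x,\ell_w)$ in $(x^2,w^2)$ has determinant $4(1-\beta)$. For the fourth,
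$$
\ell_x(z,z,z)=(1-z)\{2(1-\beta)z^2+\beta z+\beta\}.
$$
The Jacobian of $(\ell_x,\ell_y,\ell_w)$ at $(\tau,\tau,\tau)$ has the eigenvalue $4\tau$ twice, and its third eigenvalue is the derivative of this cubic at its simple root $\tau$. It follows that a point of $\Omega_0$ with $i$ vanishing coordinates is an isolated zero of $E$ of multiplicity $u^i$.

*Step 2: the perturbed zeros.* Near such a point, substitute $\omega_e=\epsilon\tilde\omega_e$ for each vanishing coordinate. After division by $\epsilon^u$, the corresponding equation becomes
$$
\gamma\Delta g'(\tilde\omega_e)-\epsilon g(\tilde\omega_e)\partial_e\Delta=0 .
$$
The polynomial $g'$ has $u$ simple roots, none of them a root of $g$. The implicit function theorem therefore gives $u^i$ simple zeros of $E^\epsilon$, at which $\Delta\prod_eg_\epsilon(\omega_e)\ne0$. By the multiplicity count there are no other zeros nearby. Let $\Omega_\epsilon$ be the set of all these zeros. They are nondegenerate critical points of $\psi^\epsilon$, and the set is sign-invariant.

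Suppose that the interpolation claim fails along a sequence $\epsilon\to0$. Normalize the offending polynomials $Q_\epsilon$ and pass to a limit $Q\in\mathcal V\setminus\{0\}$. At a simple zero, $(E^\epsilon_x,E^\epsilon_y,E^\epsilon_w)$ is the maximal ideal, and $Q_\epsilon$ lies in its square. The closure property gives, at every point of $\Omega_0$,
$$
Q\in(E_x^2,E_y,E_w)\cap(E_x,E_y^2,E_w)\cap(E_x,E_y,E_w^2).
\tag{10}
$$
We show that this forces $Q=0$.

*Step 3: the axes.* The zeros of the ideal $(x^u,y^u,E_w^2)$ are exactly the three points of $\Omega_0$ on the $w$-axis. By (10), $Q$ lies in this ideal at each of them, hence in the polynomial ring. As a polynomial in $w$, $E_w^2$ has degree $2d+2$ and a nonzero constant leading coefficient. Since $\deg_wQ\le2d$, we get $Q\in(x^u,y^u)$. By symmetry, each monomial of $Q$ has at most one exponent smaller than $u$.

*Step 4: the coordinate planes.* Suppose that some exponent is smaller than $u$, say an exponent of $y$. Write $Q=y^j\tilde Q$ with $j<u$ and $\tilde Q(x,0,w)\not\equiv0$. By Step 3 and the definition of $\mathcal V$,
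$$
\tilde Q(x,0,w)=(xw)^uq(x,w),\qquad\deg q\le2d-2u=2 .
$$
At each of the four points of $\Omega_0$ with $y=0$ and $xw\ne0$, use the coordinates $(y,\ell_x,\ell_w)$. By (10), the Taylor coefficients of $y^j$, $y^j\ell_x$ and $y^j\ell_w$ in $Q$ vanish. Hence $q$ and $\nabla q$ vanish at four points that are not collinear. As $\nabla q$ is affine, $q=0$, a contradiction.

*Step 5: the diagonal.* Now all exponents are at least $u$. The definition of $\mathcal V$ leaves only
$$
Q=(xyw)^u\,(q_0+q_1x^2+q_2y^2+q_3w^2+q_4xyw).
$$
By (10), the second factor and its gradient vanish at both points $(\tau,\tau,\tau)$. Thus $2q_i+q_4\tau=0$ for $i=1,2,3$ and for two distinct values of $\tau$. So $q_1=q_2=q_3=q_4=0$, and then $q_0=0$. This contradicts $Q\ne0$. ∎

**Lemma 3.** *There are a split matrix $R_*$ and a finite sign-invariant set of accessible critical points of $\psi_{R_*}$ at which (9) has no nonzero solution $Q\in\mathcal V$.*

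*Proof.* First let $\nu=2$. Take $R_{12}=\operatorname{diag}(\rho_1,\dots,\rho_d)$ with distinct $\rho_i\in(0,1)$, and let the other off-diagonal blocks vanish. The nonzero critical points solve
$$
\sum_{i=1}^d\frac{\gamma(\rho_i^{-2}-1)}{\omega^2-\rho_i^{-2}}=1-\gamma d .
$$
In the variable $\omega^2$ there is one simple root between each two consecutive poles, and one beyond the last pole. This gives $2d$ nonzero nondegenerate critical points, accessible by Lemma 1. A nonzero polynomial of degree at most $2d$ cannot have $2d$ double zeros.

Next let $\nu=3$ and let $d$ be even. For each positive root $z$ of $g_\epsilon$, take a summand $R^\rho$ with all $\rho_e=1/z$, and let $R_*$ be their direct sum. Then $\psi_{R_*}$ differs from $\psi^\epsilon$ by a constant. By Lemma 2 it remains only to check the hypothesis of Lemma 1 at those points of $\Omega_\epsilon$ that have a zero coordinate.

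If $w=0$, then $E_w^\epsilon=-2g_\epsilon(0)xy$, so the point lies on an axis, say $y=w=0$. By sign invariance the Hessian there does not couple $x$ to $(y,w)$. Its $(y,w)$ block is
$$
\gamma\epsilon^{-2}\frac{g''(0)}{g(0)}\,I_2+O(1),
$$
and $g''(0)\ne0$ because zero is a simple root of $g'$. Hence, for small $\epsilon$, the $y$ and $w$ components of $(\nabla^2\psi^\epsilon)^{-1}v$ are nonzero. At the origin the same argument applies to all three components.

Finally let $\nu=3$ and let $d\ge3$ be odd. Fix a small $\epsilon$. Use the same summands for the positive roots of $g_\epsilon$, and add one summand of block size one whose three off-diagonal entries among the first three groups equal $\lambda$. This summand contributes the factor $\Delta(\lambda\omega)$, and
$$
\Delta(\lambda\omega)/(2\lambda^3)\to xyw\qquad(\lambda\to\infty).
$$
Since $g_\epsilon(0)=0$, the points of $\Omega_\epsilon$ have no zero coordinate, and near them $\nabla\psi_{R_*}\to\nabla\psi^\epsilon$. For large $\lambda$ they therefore perturb to a sign-invariant set of nondegenerate critical points with nonzero coordinates and the same interpolation property. Lemma 1 applies. ∎

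**Lemma 4.** *For $R$ outside a proper algebraic subset of $\mathcal R$, the equivalence class of $R$ has dimension $k\binom d2$. Moreover, a direction $\dot R$ is tangent to this class if the derivative of $P_R(\theta)$ along $\dot R$ vanishes for all $\theta$ as in the Proposition.*

*Proof.* Put $T_{ab}=R_{ab}R_{ba}$. We impose two conditions.

(a) Each $R_{ab}$ is invertible and has distinct singular values.

(b) If $\nu=3$, then for distinct $a,b,b'$ the matrices $(\lambda T_{ab}+T_{ab'})^j$, with $\lambda\in\mathbb R$ and $j\ge0$, span the symmetric matrices.

Both conditions fail on algebraic sets, and (a) is clearly generic. The pairs $(T_{ab},T_{ab'})$ fill an open set of pairs of symmetric matrices, so for (b) it suffices to exhibit one symmetric pair with the spanning property.

Take $T=\operatorname{diag}(t_1,\dots,t_d)$ with distinct entries, and let $A$ be the adjacency matrix of the path on $1,\dots,d$. The coefficient of $\lambda^l$ in $(\lambda T+A)^{l+r}$ vanishes beyond the $r$th superdiagonal. Its $(i,i+r)$ entry is the divided difference of $z^{l+r}$ at $t_i,\dots,t_{i+r}$. These $d-r$ divided differences are linearly independent functionals on polynomials, and they annihilate polynomials of degree less than $r$. So, as $l$ varies, the $r$th superdiagonals span $\mathbb R^{d-r}$. Induction on $r$ gives the spanning property.

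Directions tangent to the class have the form $\dot R_{ab}=A_aR_{ab}-R_{ab}A_b$ with skew-symmetric $A_a$. They give $\dot T_{ab}=[A_a,T_{ab}]$. A skew-symmetric matrix that commutes with a symmetric matrix of simple spectrum is zero. By (a), the class therefore has dimension $k\binom d2$.

Now let $\dot R$ satisfy the hypothesis. If only $\theta_{ab}=x$ and $\theta_{ab'}=y$ are nonzero off the diagonal, a Schur complement gives
$$
P_R(\theta)=\det(I-x^2T_{ab}-y^2T_{ab'}).
\tag{11}
$$
Taking $y=0$ shows that the eigenvalues of every $T_{ab}$ are stationary. For each $a$, fix one index $b(a)\ne a$. By (a), $\dot T_{a,b(a)}=[A_a,T_{a,b(a)}]$ for some skew-symmetric $A_a$. Subtracting the corresponding tangent direction, we may assume that $\dot T_{a,b(a)}=0$ for all $a$.

We claim that then every $\dot T_{ab'}$ vanishes. If $k=2$ there is nothing more to prove, and if $d=1$ this is just stationarity of the eigenvalues. Otherwise $\nu=3$, and (11) shows that $\operatorname{Tr}(\lambda T_{a,b(a)}+T_{ab'})^{j+1}$ is stationary. Hence
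$$
\operatorname{Tr}\dot T_{ab'}(\lambda T_{a,b(a)}+T_{ab'})^j=0\qquad\text{for all }\lambda,j,
$$
and (b) gives $\dot T_{ab'}=0$.

Finally, choose bases in which $R_{ab}=\operatorname{diag}(\varrho_1,\dots,\varrho_d)$, and write $C=\dot R_{ab}$. The equations $\dot T_{ab}=\dot T_{ba}=0$ read
$$
\varrho_jC_{ij}+\varrho_iC_{ji}=0,\qquad \varrho_iC_{ij}+\varrho_jC_{ji}=0 .
$$
The $\varrho_i$ are positive and distinct, so $C=0$. Thus the original direction was tangent to the class. ∎
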